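# On the Smoothed Oracle Complexity of a Riemannian Augmented Lagrangian Method without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian inexact augmented Lagrangian (RiAL) method with the classical dual update on composite problems whose nonsmooth term is a sum of maxima, formed from $m$ smooth functions in total. The objective is tilted and the inner mapping is shifted by small Gaussian vectors. We prove that, with a randomized warm start and a fixed penalty, the method converges linearly to a strict local minimizer with high probability, from any initial point. It finds an $\varepsilon$-stationary point with $P^{O(\exp(2\sqrt{\ln m}))}\log(1/\varepsilon)$ first-order oracle calls, where $P$ bounds the dimensions, the smoothness constants, and the inverses of the noise level and the failure probability. The prefactor is $2^{P^{o(1)}}$ in general and polynomial for fixed $m$. No constraint qualification, error bound, or second-order condition is assumed. The same bound holds for arbitrary smooth inequality-constrained programs started from a feasible point.

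## 1 Introduction

This paper concerns the Riemannian nonsmooth composite problem

$$\min_{x\in\mathcal M}\ f(x)+h(\mathcal A(x)),\qquad h(y)=\sum_{B}\max_{i\in B}y_i. \tag{1.1}$$

Here $\mathcal M\subset\mathbb R^d$ is a compact embedded submanifold, $f:\mathbb R^d\to\mathbb R$ and $\mathcal A:\mathbb R^d\to\mathbb R^m$ are smooth, and the *blocks* $B$ partition $\{1,\dots,m\}$. This form covers $\ell_1$ and $\ell_\infty$ terms, finite maxima, and exact penalties of smooth constraints. Sparse principal component analysis (PCA), fair PCA, and sparse canonical correlation analysis (CCA) are examples.

Augmented Lagrangian (AL) methods are among the main tools for (1.1) [1, 2, 3]. For linear $\mathcal A$, Deng et al. [2] obtained the oracle complexity $O(\varepsilon^{-3})$ with damped dual steps. Xu, Jiang, Liu, and So [1] proved the same bound for nonlinear $\mathcal A$ and the classical dual step, and found the classical step much faster in experiments. Their analysis uses only the boundedness of the multipliers. It therefore needs a penalty of order $1/\varepsilon$ and assigns no benefit to the dual update.

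Later worst-case bounds remain polynomial in $1/\varepsilon$. For Euclidean nonconvex–concave minimax problems, the optimal deterministic order for the corresponding stationarity notion is $\varepsilon^{-5/2}$ [4]. Fixed-penalty alternating direction methods (ADMM) attain $O(\varepsilon^{-2})$ under regularity conditions on the constraints [5, 6]. Without such a condition they can fail to converge, even for the $\ell_1$ norm on a Stiefel manifold [6]. Moreover, computing a KKT point of a box-constrained quadratic program to high accuracy is CLS-complete [7].

On the other hand, the classical dual step gives linear convergence with a fixed penalty near a nondegenerate minimizer [8], and nondegeneracy is generic [9, 10] in the family

$$\min_{x\in\mathcal M}\ \Phi_\xi(x):=f(x)+\langle v,x\rangle+h(\mathcal A(x)+w),\qquad \xi=(v,w). \tag{1.2}$$

These facts give no useful complexity bound. Problem (1.2) can have exponentially many stationary points, some of them exponentially ill-conditioned, and the one that an algorithm approaches depends on $\xi$. *We ask whether, for random $\xi$, the linear rate can be reached from an arbitrary point at subexponential cost, with no regularity assumption on $\mathcal A$.*

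**Table 1.** Global complexity bounds for AL-type methods.

| Method | Setting | Dual step, penalty | Complexity |
|---|---|---|---|
| ManIAL [2] | worst case, linear $\mathcal A$ | damped, growing | $O(\varepsilon^{-3})$ |
| RiAL [1] | worst case, nonlinear $\mathcal A$ | classical, growing | $O(\varepsilon^{-3})$ |
| ADMM [5, 6] | linear $\mathcal A$, regularity condition | full, fixed | $O(\varepsilon^{-2})$ |
| This paper | smoothed, nonlinear $\mathcal A$, $h$ as in (1.1) | classical, fixed | $2^{P^{o(1)}}\log(1/\varepsilon)$ |

We answer this question affirmatively in Theorem 3.1 and extend the answer to nonlinear programs in Theorem 4.1. The results are smoothed analyses in the sense of Spielman and Teng [11]. Related analyses exist for local max-cut [12, 13] and for standard methods in smooth optimization [14]. We know of no earlier subexponential bound, logarithmic in $1/\varepsilon$, for (1.2) without a constraint qualification.

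The warm start follows approximate minimizers along a random path of data that ends at $\xi$. The primal point is predictable along this path. Without a constraint qualification the multiplier is not, since it may jump across a large set of nearly valid multipliers. Our main step shows that the dimension of this set collapses over a short sequence of increasingly fine scales.

Three earlier ideas enter the proof. Following solutions along a random path of data is familiar from polynomial system solving [15]. Lemma 3.3 is in the spirit of the isolation lemma [16]. Lemma 2.1 is a quantitative Sard estimate of the kind introduced by Yomdin [17].

## 2 Notation and Preliminaries

We write $\mathrm T_x$ for the tangent space of $\mathcal M$ at $x$, $\mathrm R_x$ for a retraction, and $\operatorname{grad}$ for the Riemannian gradient in the induced metric. For $\beta\in\mathbb R^m$, let

$$G(x)\beta:=\operatorname{proj}_{\mathrm T_x}\big(\nabla\mathcal A(x)^\top\beta\big).$$

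The function $h$ is the support function of $Z:=\{z\ge0:\sum_{i\in B}z_i=1\text{ for all }B\}$. For $i\in B$, define the *gap* $g_i(y):=\max_{i'\in B}y_{i'}-y_i$. Then

$$z\in\partial h(y)\iff z\in Z\ \text{ and }\ z_i\,g_i(y)=0\ \text{ for all } i. \tag{2.1}$$

For an index set $K$, let $V_K$ be the space of vectors that are supported on $K$ and sum to zero on each block. Let $\Pi_K$ be the orthogonal projection onto $V_K$.

After the auxiliary variable is minimized out, the AL function of (1.2) is

$$\mathcal L_\sigma(x;z,\xi):=f(x)+\langle v,x\rangle+\max_{z'\in Z}\Big\{\langle z',\mathcal A(x)+w\rangle-\frac{\|z'-z\|^2}{2\sigma}\Big\}. \tag{2.2}$$

The maximizer is the classical dual update $z^+$, given by

$$y^+=\operatorname{prox}_{h/\sigma}\Big(\mathcal A(x)+w+\frac z\sigma\Big),\qquad z^+=z+\sigma\big(\mathcal A(x)+w-y^+\big). \tag{2.3}$$

The pair $(y^+,z^+)$ is characterized by the second equation together with $z^+\in\partial h(y^+)$. We also have $z^+=\operatorname{proj}_Z(z+\sigma(\mathcal A(x)+w))$ and $\nabla_x\mathcal L_\sigma=\nabla f(x)+v+\nabla\mathcal A(x)^\top z^+$.

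The next lemma bounds the probability of a nearly critical value. It is essential below that the bound depends on neither the ambient dimension nor $\|DF\|$.

**Lemma 2.1.** Let $F$ be a $C^2$ map from the unit ball of $\mathbb R^n$ to $\mathbb R^n$ with $\|D^2F\|\le\mu/4$, where $0<\mu\le1$. Let $U$ be the span of the left singular vectors of $DF(0)$ with singular values at most $\mu$, and let $\kappa=\dim U$. Then

$$\|\operatorname{proj}_U(F(\chi')-F(\chi))\|\le2\mu\|\chi'-\chi\|. \tag{2.4}$$

Moreover, let $\zeta$ be Gaussian with covariance at least $\tau_0^2\,\mathrm{Id}$, let $0<\gamma\le\mu/4$, and let $q\ge1$. The probability that some $\chi$ satisfies

$$\|F(\chi)-\zeta\|\le\gamma^2\quad\text{and}\quad DF(\chi)\text{ has at least }q\text{ singular values}\le\gamma \tag{2.5}$$

is at most $(60/\tau_0)^\kappa\gamma^q$.

*Proof.* We have $\|DF(\chi)-DF(0)\|\le\mu/4$, which gives (2.4). Let $X$ be the right singular space corresponding to $U$. For $\Delta=\chi'-\chi$ and $\Delta F=F(\chi')-F(\chi)$,

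$$\|\operatorname{proj}_{U^\perp}\Delta F\|\ge\mu\|\operatorname{proj}_{X^\perp}\Delta\|-\frac\mu4\|\Delta\|.$$

It follows that

$$\|\Delta\|\le2\|\operatorname{proj}_X\Delta\|+\frac2\mu\|\operatorname{proj}_{U^\perp}\Delta F\|. \tag{2.6}$$

Write $\zeta=\zeta'+\omega$ in distribution, where $\omega\sim N(0,\tau_0^2\operatorname{proj}_U)$ is independent of $\zeta'$, and fix $\zeta'$. Cover the unit ball of $X$ by at most $(3/\gamma)^\kappa$ balls of radius $\gamma$.

Suppose that $(\chi,\omega)$ and $(\chi',\omega')$ both satisfy (2.5), and that $\chi$ and $\chi'$ project into the same ball. Then $\|\omega'-\omega-\Delta F\|\le2\gamma^2$. Hence (2.6) gives $\|\Delta\|\le5\gamma$, and (2.4) gives $\|\omega'-\omega\|\le11\gamma$.

Let $Y$ be a $q$-dimensional space on which $\|DF(\chi)^\top e\|\le\gamma\|e\|$. For a unit vector $e\in Y$, Taylor's formula yields

$$|\langle e,\omega'-\omega\rangle|\le5\gamma^2+\frac{25}8\gamma^2+2\gamma^2\le11\gamma^2.$$

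Also $\|DF(0)^\top e\|\le\mu/2$, so $\|\operatorname{proj}_{U^\perp}e\|\le1/2$ and $\|\operatorname{proj}_Ue\|\ge1/2$. Thus $\operatorname{proj}_UY$ has dimension $q$, and the components of $\omega'-\omega$ in this space are at most $22\gamma^2$.

The values of $\omega$ associated with one ball therefore lie in a box of volume at most $(44\gamma)^\kappa\gamma^q$. Multiplying by the number of balls and by the density bound $(2\pi\tau_0^2)^{-\kappa/2}$ proves the claim. ∎

## 3 The Warm-Started RiAL Method and Its Smoothed Oracle Complexity

### 3.1 The Method

Let $v\sim N(0,\tau_v^2\,\mathrm{Id})$ and $w\sim N(0,\tau_w^2\,\mathrm{Id})$ be independent, with $\tau_v,\tau_w\in(0,1]$. Fix a failure probability $\delta\in(0,1)$ and an integer

$$P\ge\max\{100,\ d,\ m,\ L,\ 1/\tau_v,\ 1/\tau_w,\ 1/\delta\},$$

where $L$ is the constant in Assumption 3.1 below. Let $Q=P^C$ for a sufficiently large absolute integer $C$. Let $J$ be the least positive integer with $7^{J(J+1)/2}>m$; note that $J\le m$. Set

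$$\lambda_j=Q^{-26\cdot7^j}\ \ (1\le j\le J+1),\qquad r=\lambda_{J+1},\qquad\theta=r^9,\qquad N=1/r,\qquad a=P^{-5}.$$

The time lags $n_j=N\lambda_j^4$, $1\le j\le J$, are integers. Let $n(t)$ be the largest $n_j$ that divides $t$, with $n(t)=0$ if there is none.

The warm start uses the following **descent routine** for a function $E$ on $\mathcal M$. At the current point $x$, take an orthonormal basis $(e_i)$ of $\mathrm T_x$ and put $\hat E=E\circ\mathrm R_x$. Let $e$ be a unit eigenvector for the least eigenvalue of the matrix

$$\theta^{-4}\Big[\hat E\big(\theta^2(e_i+e_l)\big)-\hat E(\theta^2e_i)-\hat E(\theta^2e_l)+\hat E(0)\Big]_{i,l}. \tag{3.1}$$

Consider the three points $\mathrm R_x(-\theta Q^{-1}\operatorname{grad}E(x))$ and $\mathrm R_x(\pm\theta^2e)$. If the best of them lowers $E$ by at least $\theta^5$, move there and repeat. Otherwise return $x$. Ties are broken by a fixed rule.

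---

**Algorithm 1: Warm-started RiAL for problem (1.2)**

**Input:** a point $x^{\rm in}\in\mathcal M$ chosen independently of $\xi$, and a drift $b\in\mathbb R^m$ with $\|b\|\le1$. We take $b=0$ except in Section 4.2.

1. Draw $T$ uniformly from $\{N,\dots,2N-1\}$, and draw independent standard Gaussian vectors $\omega_t\in\mathbb R^d$ and $\omega_t'\in\mathbb R^m$. Set
$$\Delta_t=\Big(\frac{a\,\omega_t}{\sqrt N},\ \frac{a\,n(t)\,\omega_t'-b}{N}\Big),\qquad\xi_t=(v_t,w_t)=\xi-\sum_{i=t+1}^T\Delta_i.$$

2. For $t=0,\dots,T$, let $E_t=\mathcal L_{1/\theta}(\cdot\,;0,\xi_t)$. Run the descent routine on $E_t$, starting from whichever of $x^{\rm in},x_0,\dots,x_{t-1}$ has the least value of $E_t$. Call the output $x_t$, and let $(y_t,z_t)$ be the corresponding pair (2.3).

3. Set $x^1=x_T$, $z^1=z_T$, $\sigma=10/r$, and $\varepsilon_k=2^{1-k}\theta$. For $k=1,2,\dots$:
   - Starting from $x^k$, apply Riemannian gradient descent (RGD) with stepsize $1/(Q\sigma)$ to $\mathcal L_\sigma(\cdot\,;z^k,\xi)$ until the gradient norm is at most $\varepsilon_k$. Call the result $x^{k+1}$.
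   - Compute $(y^{k+1},z^{k+1})$ from $(x^{k+1},z^k)$ by the classical update (2.3).

---

Step 3 is the RiAL method of [1] with a constant penalty. The offsets $\xi_t-\xi$ are generated by the algorithm, so it needs access only to the perturbed problem and never to $\xi$ itself.

### 3.2 Smoothed Oracle Complexity

We use the oracle and the stationarity notion of [1].

**Definition 3.1.** A first-order oracle call returns the values and first derivatives of $f+\langle v,\cdot\rangle$ and $\mathcal A+w$ at a point of $\mathcal M$, together with one proximal point of $h$.

**Definition 3.2.** A point $x\in\mathcal M$ is $\varepsilon$-stationary for (1.2) if there are $y$ and $z\in\partial h(y)$ with

$$\|\operatorname{proj}_{\mathrm T_x}(\nabla f(x)+v)+G(x)z\|\le\varepsilon,\qquad\|\mathcal A(x)+w-y\|\le\varepsilon.$$

Our only assumption is quantitative smoothness.

**Assumption 3.1.** There is $L\ge1$ such that $\|x\|\le L$ on $\mathcal M$ and the following hold.

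(i) The maps $f$ and $\mathcal A$ are $C^3$. They and their first three derivatives are bounded by $L$ on $\operatorname{conv}\mathcal M$.

(ii) For each $x\in\mathcal M$ there is a $C^3$ map $\nu_x:\{s\in\mathrm T_x:\|s\|\le1/L\}\to\mathrm T_x^\perp$ with $\nu_x(0)=0$, $D\nu_x(0)=0$, and second and third derivatives bounded by $L$. The chart $\varphi_x(s)=x+s+\nu_x(s)$ takes values in $\mathcal M$ and covers all points of $\mathcal M$ within distance $1/L$ of $x$.

(iii) $\|\mathrm R_x(s)-x-s\|\le L\|s\|^2$ for all $x\in\mathcal M$ and $s\in\mathrm T_x$.

We write $X\lesssim Y$ if $X\le P^{O(1)}Y$, with an absolute exponent that does not depend on $C$. Only finitely many such estimates occur. We choose $C$ so large that each of them implies $X\le QY/100$.

By Assumption 3.1, the singular values of $D\varphi_x$ lie in $[1,2]$. The maps $x\mapsto\operatorname{proj}_{\mathrm T_x}$ and $x\mapsto G(x)$ have Lipschitz constants $\lesssim1$.

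We begin with the guarantees of the two inner solvers.

**Lemma 3.1.** If $\|v\|\lesssim1$ and $\sigma\ge1$, then an RGD step with stepsize $1/(Q\sigma)$ lowers $\mathcal L_\sigma$ by at least $\|\operatorname{grad}\mathcal L_\sigma\|^2/(2Q\sigma)$. If $\|\xi_t\|\lesssim1$, then the descent routine at time $t$ makes $\lesssim\theta^{-5}$ oracle calls, and

$$\|\operatorname{proj}_{\mathrm T_{x_t}}(\nabla f(x_t)+v_t)+G(x_t)z_t\|\le\theta,\qquad\mathcal A(x_t)+w_t=y_t+\theta z_t,\qquad z_t\in\partial h(y_t). \tag{3.2}$$

*Proof.* On $\operatorname{conv}\mathcal M$, the gradient $\nabla_x\mathcal L_\sigma$ has norm $\lesssim1$ and Lipschitz constant $\lesssim\sigma$. Assumption 3.1(iii) and the bound on $\mathcal M$ give $\|\mathrm R_x(s)-x\|\le2L\|s\|$. As in [18] and [1], the Euclidean descent inequality then yields

$$\mathcal L_\sigma(\mathrm R_x(s))\le\mathcal L_\sigma(x)+\langle\operatorname{grad}\mathcal L_\sigma(x),s\rangle+\frac{Q\sigma}2\|s\|^2.$$

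This proves the first claim.

The oscillation of $E_t$ on $\mathcal M$ is $\lesssim1$, and each move of the routine costs $O(d^2)$ calls. This gives the count. At termination the gradient step fails, so $\theta\|\operatorname{grad}E_t(x_t)\|^2/(2Q)<\theta^5$. Together with (2.3), this gives (3.2). ∎

For the analysis we use the **forward process**. In it, $\xi_0$ has the law of $\xi$ and is independent of $T$ and $(\Delta_t)$, and $\xi_t=\xi_0+\sum_{i\le t}\Delta_i$. Step 2 is continued up to time $3N$, and Step 3 is applied to the data $\xi_T$.

**Lemma 3.2.** The laws of $(T,\xi_0,\dots,\xi_T)$ in Algorithm 1 and in the forward process differ in total variation by at most $P^{-2}+2\|b\|/\tau_w$.

*Proof.* Given $T$ and the increments, the two laws of $\xi_0$ are translates of one Gaussian by $(S_v,S_w)=\sum_{t\le T}\Delta_t$. Their distance is at most $\|S_v\|/\tau_v+\|S_w\|/\tau_w$. Since $\sum_{i\le t}n(i)\le Jt$, the mean of this bound is at most

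$$Pa\big(\sqrt{2d}+2J\sqrt m\big)+2\|b\|/\tau_w\le P^{-2}+2\|b\|/\tau_w.\qquad∎$$

Until Theorem 3.1, all probabilities refer to the forward process. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_t$. We next show that the primal point can be predicted at every time scale.

**Lemma 3.3.** There are radii $R_j=P^{O(1)}\lambda_j^2\ge\lambda_j^2$ and an event $\Omega$ of probability at least $1-2P^{-2}$ on which $\max_t\|\xi_t\|\lesssim1$ and

$$\|x_T-x_{T-n_j}\|+\|\xi_T-\xi_{T-n_j}\|\le R_j/2,\qquad1\le j\le J.$$

*Proof.* We have $\sum_{t\le3N}\mathbb E\|w_t-w_{t-1}\|\lesssim1$. With Doob's inequality for $(v_t)$, this gives $\mathbb E\max_t\|\xi_t\|\lesssim1$. Hence $\bar E_t:=\mathbb E\,E_t(x_t)$ satisfies $|\bar E_t|\lesssim1$.

Fix $n=n_j$ and $N\le t<2N$. By the choice of starting point in Step 2, the value $E_{t+n}(x_{t+n})$ is at most both $E_{t+n}(x_t)$ and $E_{t+n}(x_{t-n})$. Therefore

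$$|E_{t+n}(x_t)-E_{t+n}(x_{t-n})|\le E_{t+n}(x_t)+E_{t+n}(x_{t-n})-2E_{t+n}(x_{t+n}). \tag{3.3}$$

Given $\mathcal F_t$ and $w_{t+n}$, the difference on the left is Gaussian with standard deviation $a\sqrt{n/N}\,\|x_t-x_{t-n}\|$. The mean absolute value of a Gaussian is at least half its standard deviation.

On the right, future increments of $v$ have mean zero, and (2.2) is $\sqrt m$-Lipschitz in $w$. Put $D_t=\sum_{i=t-n+1}^{t+n}\mathbb E\|w_i-w_{i-1}\|$. Taking expectations in (3.3) gives

$$\frac a2\sqrt{\frac nN}\ \mathbb E\|x_t-x_{t-n}\|\le\bar E_t+\bar E_{t-n}-2\bar E_{t+n}+2\sqrt m\,D_t.$$

Now average over $t$. The terms $\bar E$ telescope, and each increment of $w$ occurs in at most $2n$ of the sums $D_t$. The average of the right-hand side is thus $\lesssim n/N$, so

$$\mathbb E\|x_T-x_{T-n}\|\lesssim\sqrt{n/N}=\lambda_j^2.$$

Likewise, $\mathbb E\|v_T-v_{T-n}\|\lesssim\lambda_j^2$ and $\mathbb E\|w_T-w_{T-n}\|\lesssim\lambda_j^4$. Apply Markov's inequality $J+1$ times, each with failure probability $P^{-3}$. ∎

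We now measure how degenerate the final point is. For $0<\lambda<1/m$, define

$$I(\lambda)=\{i:z_{T,i}>\lambda\},\qquad K(\lambda)=\{i:g_i(y_T)\le\lambda\}.$$

By (2.1), $I(\lambda)\subseteq K(\lambda)$, and $I(\lambda)$ meets every block. Let $k_j$ be the larger of the following two numbers:

- the cardinality of $K(\lambda_j)\setminus I(\lambda_j)$;
- the largest dimension of a subspace of $V_{K(\lambda_j)}$ on which $\|G(x_T)\beta\|\le\lambda_j\|\beta\|$.

The first counts near failures of strict complementarity. The second counts near dependencies among the active gradients. Clearly $k_1\le m$. Our aim is to prove $k_{j+1}\le k_j/7^j$ with high probability.

Fix $j\le J$, and abbreviate

$$\lambda=\lambda_j,\qquad\lambda'=\lambda_{j+1}=\lambda^7,\qquad R=R_j,\qquad\eta=Q^{-4}.$$

Let $(\bar x,\bar y,\bar z)$ be the triple at time $T-n_j$, and let $\varphi=\varphi_{\bar x}$. Split $v_T=v^\parallel+v^\perp$ along $\mathrm T_{\bar x}\oplus\mathrm T_{\bar x}^\perp$. Put $\bar K=\{i:g_i(\bar y)\le\lambda/2\}$. Let $\mathcal N\subseteq V_{\bar K}$ be the span of the right singular vectors of $G(\bar x)|_{V_{\bar K}}$ with singular values at most $\lambda/2$, the kernel included.

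For each integer $k\ge\dim\mathcal N$, we form a list $\mathcal S_k$ of candidate triples $(I,K,z^\circ)$:

- The index sets satisfy $I\subseteq K\subseteq\bar K$ and $|\bar K\setminus I|\le k$, and $I$ meets every block.
- The point $z^\circ$ is the projection onto $Z_I$ of a point of a fixed $\eta/4$-net of $\{z\in\bar z+\mathcal N:\|z-\bar z\|\le2\sqrt m\}$. Here $Z_I$ is the affine space of vectors supported on $I$ whose block sums all equal one.

The net can be chosen so that

$$|\mathcal S_k|\le(2m+1)^k(1+16\sqrt m/\eta)^k\le Q^{5k}. \tag{3.4}$$

Write $\hat{\mathcal A}=\mathcal A\circ\varphi$ and $\ell(s,z)=f(\varphi(s))+\langle v^\perp,\nu_{\bar x}(s)\rangle+\langle z,\hat{\mathcal A}(s)\rangle$. To each triple we attach a rescaled KKT map $F$ and a target $\zeta$. For $\chi=(\chi_1,\chi_2)$ in the unit ball of $\mathrm T_{\bar x}\times V_K$, put $s=R\chi_1$ and $z=z^\circ+\eta\Pi_I\chi_2$, and define

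$$F(\chi)=-\Big(\frac1R\nabla_s\ell(s,z),\ \frac\eta{R^2}\Pi_K\hat{\mathcal A}(s)\Big),\qquad\zeta=\Big(\frac1Rv^\parallel,\ \frac\eta{R^2}\Pi_Kw_T\Big).$$

Both take values in $\mathrm T_{\bar x}\times V_K$, and

$$DF(\chi)=-\begin{pmatrix}\nabla_s^2\ell(s,z)&\frac\eta R\,D\hat{\mathcal A}(s)^\top\Pi_I\\[3pt]\frac\eta R\,\Pi_KD\hat{\mathcal A}(s)&0\end{pmatrix}. \tag{3.5}$$

The off-diagonal blocks may be very large. However, differentiating once more produces a factor $R$ in these blocks, and a factor $R$ or $\eta$ in the upper left block. Since $R\le\eta$,

$$\|D^2F\|\lesssim\eta\qquad\text{whenever }\|v^\perp\|\lesssim1. \tag{3.6}$$

The purpose of this scaling is that neither (3.4) nor (3.6) deteriorates as $R$ decreases. The next lemma shows that the list captures the final point.

**Lemma 3.4.** On $\Omega$, we have $\dim\mathcal N\le k_j$. Moreover, $\mathcal S_{k_j}$ contains a triple with $I=I(\lambda')$ and $K=K(\lambda')$ for which some $\chi_T$ in the unit ball has the following properties.

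(i) It corresponds to $\varphi(s)=x_T$ and $z=\operatorname{proj}_{Z_I}z_T$.

(ii) $\|F(\chi_T)-\zeta\|\le\lambda^2$.

(iii) $DF(\chi_T)$ has at least $k_{j+1}$ singular values that are at most $\lambda$.

*Proof.* Comparing (3.2) at times $T$ and $T-n_j$, and using Lemma 3.3, we obtain

$$\|y_T-\bar y\|\lesssim\lambda^2,\qquad\|G(x_T)-G(\bar x)\|\lesssim\lambda^2,\qquad\|G(\bar x)(z_T-\bar z)\|\lesssim\lambda^2.$$

The first estimate gives

$$I(\lambda)\subseteq I(\lambda')\subseteq K(\lambda')\subseteq\bar K\subseteq K(\lambda),$$

so $|\bar K\setminus I(\lambda')|\le k_j$. The second gives $\|G(x_T)\beta\|\le\lambda\|\beta\|$ on $\mathcal N\subseteq V_{K(\lambda)}$, so $\dim\mathcal N\le k_j$.

By (2.1), $z_T-\bar z\in V_{\bar K}$. The third estimate therefore gives $\operatorname{dist}(z_T,\bar z+\mathcal N)\lesssim\lambda$, and some net point lies within $\eta/2$ of $z_T$. Its projection $z^\circ$ lies within $\eta/2$ of $\hat z:=\operatorname{proj}_{Z_I}z_T$. Write $x_T=\varphi(s_T)$, where $\|s_T\|\le R/2$. Then $\chi_T=(s_T/R,(\hat z-z^\circ)/\eta)$ satisfies (i).

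The entries of $z_T$ outside $I$ are at most $\lambda'$, so $\|\hat z-z_T\|\lesssim\lambda'$. The gaps of $y_T$ on $K$ are at most $\lambda'$, so $\|\Pi_Ky_T\|\lesssim\lambda'$. Since $\theta\le\lambda'$, (3.2) gives

$$\|\nabla_s\ell(s_T,\hat z)+v^\parallel\|\lesssim\lambda',\qquad\|\Pi_K(\hat{\mathcal A}(s_T)+w_T)\|\lesssim\lambda'.$$

Thus $\|F(\chi_T)-\zeta\|\lesssim\lambda'/R^2\le\lambda^3$, which proves (ii).

The matrix (3.5) vanishes on $\{0\}\times(V_K\cap V_I^\perp)$, a space of dimension $|K\setminus I|$. Also, if $\beta\in V_K$ and $\|G(x_T)\beta\|\le\lambda'\|\beta\|$, then

$$\|DF(\chi_T)^\top(0,\beta)\|=\frac\eta R\|D\varphi(s_T)^\top G(x_T)\beta\|\le\frac{2\lambda'}{R}\|\beta\|\le\lambda\|\beta\|.$$

Since $DF(\chi_T)$ is square, these two facts prove (iii). ∎

We next use the randomness that arrives after time $T-n_j$.

**Lemma 3.5.** On $\Omega$, outside an event of probability at most $2Q^{-2}$, the following holds for every $k\ge\dim\mathcal N$ and every triple in $\mathcal S_k$. If $\|F(\chi)-\zeta\|\le\lambda^2$, then $DF(\chi)$ has at most $k/7^j$ singular values that are at most $\lambda$.

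*Proof.* Condition on $T$, $\mathcal F_{T-n_j}$, and $v^\perp$. This fixes all lists and all maps $F$. We may assume $\|v^\perp\|\lesssim1$, since otherwise $\Omega$ fails.

Conditionally, $v^\parallel$ and $w_T$ are independent isotropic Gaussians. The first has standard deviation $a\lambda^2$. The second has standard deviation at least $a\lambda^4$, because $(T-n_j,T]$ contains a multiple of $n_j$. Hence the two components of $\zeta$ have standard deviations $\gtrsim1$ and $\gtrsim\eta$, respectively.

Fix a triple in $\mathcal S_k$. By (3.6), Lemma 2.1 applies with $\mu=Q^{-3}$, $\gamma=\lambda$, and $60/\tau_0\le Q^5$. Let $U$ and $\kappa$ be as in that lemma. We bound the probability of (2.5) for $q=\lfloor k/7^j\rfloor+1$.

*Case 1: $\kappa\le4k$.* Since $7^jq\ge k+1$, the probability is at most

$$Q^{20k}\lambda^q\le Q^{20k-26(k+1)}\le Q^{-6k-2}.$$

*Case 2: $\kappa\ge4k+1$.* The space $U'=\{(\alpha,\beta)\in U:\beta\perp\mathcal N\}$ has dimension at least $3k+1$. For a unit vector $(\alpha,\beta)\in U'$, we have $\|G(\bar x)\beta\|\ge\lambda\|\beta\|/2$. Since $\eta\lambda\ge2R$, the first component of $DF(0)^\top(\alpha,\beta)$ gives

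$$\|\beta\|\le\frac\eta R\|G(\bar x)\beta\|\le\mu+\|\nabla_s^2\ell(0,z^\circ)\|\,\|\alpha\|.$$

This forces $\|\alpha\|\gtrsim1$. Consequently, $\operatorname{proj}_{U'}\zeta$ has variance $\gtrsim1$ in every direction of $U'$. By (2.4), the event (2.5) confines this projection to a fixed ball of radius $3\mu$. Its probability is therefore at most $(Q\mu)^{3k+1}=Q^{-6k-2}$.

By (3.4), the sum over all triples is at most $\sum_{k\ge0}Q^{-k-2}\le2Q^{-2}$. ∎

We now combine the scales. From here on, $\varphi$ is the chart of level $J$, $x_T=\varphi(s_T)$, and $I=I(r)$. Define

$$\ell_0(s)=f(\varphi(s))+\langle v_T,\varphi(s)\rangle+\langle z_T,\hat{\mathcal A}(s)+w_T\rangle,\qquad A_I(s)=\Pi_I(\hat{\mathcal A}(s)+w_T).$$

With $W=\nabla^2\ell_0(s_T)$ and $\Lambda=DA_I(s_T)$, the KKT matrix on $\mathrm T_{\bar x}\times V_I$ is

$$\mathcal K=\begin{pmatrix}W&\Lambda^\top\\\Lambda&0\end{pmatrix}.$$

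**Lemma 3.6.** With probability at least $1-3P^{-2}$, the event $\Omega$ holds and

$$z_{T,i}>r\ \ (i\in I),\qquad g_i(y_T)>r\ \ (i\notin I),\qquad\|\mathcal K^{-1}\|\le1/r. \tag{3.7}$$

*Proof.* With the stated probability, $\Omega$ and the conclusion of Lemma 3.5 hold at all $J$ levels. By Lemma 3.4, $k_{j+1}\le k_j/7^j$ for each $j$. Hence

$$k_J/7^J\le m\,7^{-J(J+1)/2}<1.$$

It follows that $k_{J+1}=0$. So $K(r)=I(r)$, which gives the first two assertions, and $z_T\in Z_I$.

It also follows that, at level $J$, all singular values of $DF(\chi_T)$ exceed $\lambda_J$. By (3.5), $DF(\chi_T)=-S\mathcal KS$ with $S=\operatorname{diag}(\mathrm{Id},(\eta/R_J)\mathrm{Id})$. Since $\|S\|\le\lambda_J^{-2}$, we get $\|\mathcal K^{-1}\|\le\lambda_J^{-5}\le1/r$. ∎

The rest of the analysis is deterministic. We assume $\Omega$ and (3.7), and first record the local form of the AL function. Given $s$, $z$, and a penalty $\sigma'>0$, put

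$$\beta=\Pi_I(z-z_T),\qquad z'=z_T+\beta+\sigma'A_I(s),\qquad y'=\hat{\mathcal A}(s)+w_T+(z-z')/\sigma'.$$

Then $\Pi_Iy'=0$, so $y'$ is constant on $I\cap B$ for each block $B$. Suppose that

$$\|z'-z_T\|\le r\quad\text{and}\quad\|y'-y_T\|\le r/2. \tag{3.8}$$

By (3.7) and (2.1), $z'\in\partial h(y')$. Hence $(y',z')$ is the pair (2.3), and substitution in (2.2) gives

$$\mathcal L_{\sigma'}(\varphi(s);z,\xi_T)=\ell_0(s)+\langle\beta,A_I(s)\rangle+\frac{\sigma'}2\|A_I(s)\|^2-\frac{\|z-z_T-\beta\|^2}{2\sigma'}. \tag{3.9}$$

The following lemma rules out saddle points.

**Lemma 3.7.** For every $\sigma'\ge2/r$, we have $W+\sigma'\Lambda^\top\Lambda\succeq(r/2)\,\mathrm{Id}$.

*Proof.* By (3.7), the matrix $\mathcal K-\operatorname{diag}(0,\mathrm{Id}/\sigma')$ has an inverse of norm at most $2/r$. The upper left block of this inverse is $(W+\sigma'\Lambda^\top\Lambda)^{-1}$. Thus $W+\sigma'\Lambda^\top\Lambda$ has no eigenvalue in $(-r/2,r/2)$. By continuity in $\sigma'$, it suffices to show that all eigenvalues of $H=W+\Lambda^\top\Lambda/\theta$ exceed $-r/2$.

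By (3.2), $A_I(s_T)=\theta\Pi_Iz_T$. For $z=0$, $\sigma'=1/\theta$, and $\|s-s_T\|\lesssim\theta^2$, condition (3.8) therefore holds, and

$$E_T(\varphi(s))=\ell_0(s)+\frac1{2\theta}\|A_I(s)-A_I(s_T)\|^2+\text{const}.$$

At $s_T$, this function has gradient of norm at most $2\theta$ and Hessian $H$. Its third derivatives are $\lesssim1/\theta$.

Let $\pi:\mathrm T_{x_T}\to\mathrm T_{\bar x}$ be the orthogonal projection. For $\|u\|\le2\theta^2$, the chart coordinate of $\mathrm R_{x_T}(u)$ is $s_T+\pi u$, up to an error $\lesssim\theta^4$. So $E_T(\mathrm R_{x_T}(u))$ equals a quadratic in $u$ with Hessian $\pi^\top H\pi$, up to an error $\lesssim\theta^5$. In particular, the matrix (3.1) differs from $\pi^\top H\pi$ by $\lesssim\theta$.

Both points $\mathrm R_{x_T}(\pm\theta^2e)$ were rejected by the descent routine. Adding the two rejection inequalities gives $-\langle e,\pi^\top H\pi e\rangle\lesssim\theta$, and hence $-\lambda_{\min}(\pi^\top H\pi)\lesssim\theta$. Finally, $\pi^{-1}=D\varphi(s_T)$ has norm at most $2$, so $-\lambda_{\min}(H)\lesssim\theta=r^9$. ∎

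The last lemma is a quantitative form of the local theory of multiplier methods [8]. This is where the classical dual step is used.

**Lemma 3.8.** The function $\Phi_{\xi_T}$ has a strict local minimizer $x^*$ with a multiplier $z^*$ such that, for all $k\ge1$:

(i) $\|x^k-x^*\|+\|z^k-z^*\|\le2^{-k}$;

(ii) $x^{k+1}$ is $2^{-k}$-stationary;

(iii) the $k$-th inner loop of Step 3 takes at most $r^{-11}$ RGD steps.

*Proof.* For $p=(s,\beta)\in\mathrm T_{\bar x}\times V_I$, define

$$\Psi(p)=\big(\nabla\ell_0(s)+DA_I(s)^\top\beta,\ A_I(s)\big),\qquad\psi_\beta(s)=\ell_0(s)+\langle\beta,A_I(s)\rangle+\frac\sigma2\|A_I(s)\|^2.$$

At $p_1=(s_T,0)$, we have $\|\Psi(p_1)\|\lesssim\theta$ and $D\Psi(p_1)=\mathcal K$. On the ball of radius $r^2$ about $p_1$, we have $\|D\Psi-\mathcal K\|\le r/2$. Thus $p\mapsto p-\mathcal K^{-1}\Psi(p)$ is a $1/2$-contraction of this ball. Its fixed point $p^*=(s^*,\beta^*)$ is a zero of $\Psi$, and throughout the ball

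$$\|p^*-p_1\|\le r^7,\qquad\|\Psi(p)\|\ge\frac r2\|p-p^*\|. \tag{3.10}$$

Let $\mathcal D$ be the ball of radius $r^3$ about $p_1$. For $(s,\beta)\in\mathcal D$, we have $\|\beta+\sigma A_I(s)\|\lesssim r^2$. So (3.8) holds with $z=z_T+\beta$ and $\sigma'=\sigma$, and the AL function (3.9) equals $\psi_\beta(s)$. Moreover, $\nabla^2\psi_\beta(s)$ differs from $W+\sigma\Lambda^\top\Lambda$ by $\lesssim r^2$. By Lemma 3.7,

$$\nabla^2\psi_\beta(s)\succeq(r/4)\,\mathrm{Id}\qquad\text{on }\mathcal D. \tag{3.11}$$

Put $x^*=\varphi(s^*)$ and $z^*=z_T+\beta^*$. Since $A_I(s^*)=0$, we have $z^*\in\partial h(\mathcal A(x^*)+w_T)$, and so $\psi_{\beta^*}(s^*)=\Phi_{\xi_T}(x^*)$. Also $\nabla\psi_{\beta^*}(s^*)=0$, and $\Phi_{\xi_T}\ge\mathcal L_\sigma$ by (2.2). Hence, for $s$ near $s^*$,

$$\Phi_{\xi_T}(\varphi(s))\ge\psi_{\beta^*}(s)\ge\Phi_{\xi_T}(x^*)+\frac r8\|s-s^*\|^2.$$

Thus $x^*$ is a strict local minimizer.

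We prove by induction that $x^k=\varphi(s^k)$ and $z^k=z_T+\beta^k$, where $p_k=(s^k,\beta^k)$ satisfies

$$d_k:=\|p_k-p^*\|\le r^{-2}\varepsilon_k.$$

For $k=1$ this is (3.10). Assume it for some $k$. Then $\|\nabla\psi_{\beta^k}(s^k)\|\lesssim\sigma d_k$, so this gradient has norm at most $r^{-4}\varepsilon_k$. By (3.11), every $s$ with $(s,\beta^k)\in\mathcal D$ and $\psi_{\beta^k}(s)\le\psi_{\beta^k}(s^k)$ satisfies

$$\|s-s^k\|\le8r^{-5}\varepsilon_k\le8r^4,\qquad\psi_{\beta^k}(s^k)-\psi_{\beta^k}(s)\le2r^{-9}\varepsilon_k^2. \tag{3.12}$$

An RGD step from such a point has length $\lesssim r^4$. It therefore stays in $\mathcal D$, and it lowers the AL function by Lemma 3.1. So (3.12) holds throughout the inner loop. Each step gains at least $\varepsilon_k^2/(2Q\sigma)$, so there are at most $40Qr^{-10}\le r^{-11}$ steps. This is (iii).

The classical dual step now reads $\beta^{k+1}=\beta^k+\sigma A_I(s^{k+1})$. By (3.12), $\|p_{k+1}-p_1\|\lesssim r^3$, so (3.10) applies to $p_{k+1}$. Furthermore,

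$$\Psi(p_{k+1})=\big(\nabla\psi_{\beta^k}(s^{k+1}),\ (\beta^{k+1}-\beta^k)/\sigma\big).$$

We obtain $\frac r2d_{k+1}\le2\varepsilon_k+\frac r{10}(d_k+d_{k+1})$. Therefore

$$d_{k+1}\le5\varepsilon_k/r+d_k/4\le r^{-2}\varepsilon_{k+1}.$$

This completes the induction and proves (i).

Finally, at $(x^{k+1},y^{k+1},z^{k+1})$, the two residuals in Definition 3.2 are at most $\varepsilon_k$ and $(d_k+d_{k+1})/\sigma\le\varepsilon_k/r$. Both are at most $2^{-k}$, which proves (ii). ∎

We can now state the main result.

**Theorem 3.1.** Suppose that Assumption 3.1 holds, and run Algorithm 1 with $b=0$ from any $x^{\rm in}\in\mathcal M$. With probability at least $1-\delta$ over $\xi$ and the algorithm, the iterates $x^k$ converge linearly to a strict local minimizer of problem (1.2). On the same event, for every $\varepsilon\in(0,1/2]$, the algorithm finds an $\varepsilon$-stationary point within distance $\varepsilon$ of this minimizer using at most

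$$P^{\,O(\exp(2\sqrt{\ln m}))}\,\log(1/\varepsilon)$$

first-order oracle calls. The constant in the exponent is absolute, and no parameter of the algorithm depends on $\varepsilon$.

*Proof.* By Lemmas 3.2 and 3.6, the event $\Omega$ and (3.7) hold in Algorithm 1 with probability at least $1-4P^{-2}\ge1-\delta$. Only the part of $\Omega$ up to time $T$ is needed here. In Algorithm 1 we have $\xi_T=\xi$, so Lemma 3.8 applies to (1.2).

By Lemma 3.1, Step 2 makes $\lesssim N\theta^{-5}=r^{-46}$ oracle calls. By Lemma 3.8, Step 3 needs at most $\lceil\log_2(1/\varepsilon)\rceil$ outer iterations, each with $O(r^{-11})$ calls.

It remains to bound $1/r=P^{26C\cdot7^{J+1}}$. The minimality of $J$ gives $7^{J(J-1)/2}\le m$, so $J\le1+\sqrt{2\log_7m}$. Since $2\ln7<4$, we conclude that $7^J\le7\exp(2\sqrt{\ln m})$. ∎

Since $m\le P$, the prefactor in Theorem 3.1 is $2^{P^{o(1)}}$. It is polynomial in $P$ when $m$ is fixed. The algorithm uses only function and gradient evaluations, retractions, projections, and symmetric eigenvalue computations. The total number of these operations obeys a bound of the same form, so no hard subproblem is hidden in the oracle count.

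The theorem also gives the dual update a definite role. By (2.3), the feasibility residual of an AL step is exactly $\|z^+-z\|/\sigma$. If damping keeps $z$ at a fixed distance from $z^*$ while $z^+$ approaches $z^*$, then this residual falls below $\varepsilon$ only when $\sigma=\Omega(1/\varepsilon)$. With the classical step, one penalty suffices for all accuracies.

## 4 Applications

### 4.1 Sparse PCA, Sparse CCA, and Fair PCA

Sparse PCA minimizes $-\langle AA^\top,XX^\top\rangle+\mu\|X\|_1$ over the Stiefel manifold of matrices with $p$ orthonormal columns. It has the form (1.1) with blocks $(\mu X_{il},-\mu X_{il})$. Up to a constant, the perturbed objective is

$$-\langle AA^\top,XX^\top\rangle+\langle\Xi_1,X\rangle+\mu\|X+\Xi_2\|_1,$$

where $\Xi_1$ and $\Xi_2$ are small Gaussian matrices.

The implicit function theorem, applied to $X^\top X=\mathrm{Id}$, gives Assumption 3.1(ii) with an absolute constant. The polar retraction satisfies Assumption 3.1(iii) with constant $1/2$. Hence $L$ is polynomial in the dimensions, $\|A\|$, and $\mu$, and Theorem 3.1 applies to every data matrix and every $p$.

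The absence of a constraint qualification matters already for $p=2$. With $n$ rows, the point $X=[e_1,e_2]$ has $2n-2$ zero entries, while the manifold has dimension $2n-3$. The active gradients at this point are necessarily dependent.

Sparse CCA is covered in the same way, with $L$ also depending polynomially on the norms of the covariance matrices and their inverses. Fair PCA has a single block, with one entry for each group. For a fixed number of groups, its smoothed complexity is therefore $P^{O(1)}\log(1/\varepsilon)$.

### 4.2 Nonlinear Programs

Consider the perturbed program

$$\min_{x\in\mathcal M}\ f_0(x)+\langle\tilde v,x\rangle\quad\text{s.t.}\quad c_i(x)+u_i\le0,\quad i=1,\dots,m_0, \tag{4.1}$$

where $(\tilde v,u)\sim N(0,\tau^2\,\mathrm{Id})$ and $\tau\le1$. Without a constraint qualification, a local minimizer of the $\ell_1$ penalty function may be infeasible. We prevent this by using the drift $b$ to relax the constraints slowly along the path.

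**Theorem 4.1.** Suppose that Assumption 3.1 holds with $(f_0,c)$ in place of $(f,\mathcal A)$. Let $P_0\ge\max\{100,d,2m_0,L,2/\tau,1/\delta\}$ be an integer, and suppose that $x^{\rm in}$ is feasible for (4.1) with probability at least $1-\delta'$. Then Algorithm 1 can be applied so that, with probability at least $1-\delta-\delta'$, it converges to a strict local minimizer of (4.1). At this minimizer, the active gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold. The algorithm comes within distance $\varepsilon\in(0,1/2]$ of it after

$$P_0^{\,O(\exp(2\sqrt{\ln(2m_0)}))}\log(1/\varepsilon)$$

first-order oracle calls.

*Proof.* Take $f=P_0^{-8}f_0$, $v=P_0^{-8}\tilde v$, and $m_0$ blocks $(c_i,0)$, so that $m=2m_0$. The iterates $x_t$, $z_t$, $x^k$, and $z^k$ depend on $w$ only through the differences within blocks. We may therefore identify these differences with $u$ and take $\tau_w=\tau/\sqrt2$. Let $P=P_0^9$. Let $b$ equal $P_0^{-4}$ on the entries $c_i$ and zero on the others. The distance in Lemma 3.2 is then at most $2P_0^{-2}$.

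We work in the forward process. Let $u_t$ be the block differences of $w_t$, and put

$$\phi_t(x)=f(x)+\langle v_t,x\rangle+\sum_i\max\{c_i(x)+u_{t,i},\,0\}.$$

By (2.2), the oscillation of $E_t-\phi_t$ on $\mathcal M$ is at most $m\theta$. Hence $\phi_0(x_0)\le\phi_0(x^{\rm in})+m\theta$ and $\phi_{t+1}(x_{t+1})\le\phi_{t+1}(x_t)+m\theta$.

Let $\mathcal V_t$ be the event that $c_i(x_t)+u_{t,i}\ge r/2$ for some $i$. In one time step, the drift lowers each $u_{t,i}$ by $P_0^{-4}/N\le r/2$. This increases no penalty term, and on $\mathcal V_t$ it lowers one of them by the full amount. Therefore

$$\mathbb E[\phi_{t+1}(x_{t+1})\mid\mathcal F_t]\le\phi_t(x_t)-\frac{P_0^{-4}}N\mathbf 1_{\mathcal V_t}+\frac{ma\,n(t+1)}N+m\theta.$$

Let $\mathcal G\in\mathcal F_0$ be the event that $x^{\rm in}$ is feasible for $u_0$. Its probability is at least $1-\delta'$. Multiply the last inequality by $\mathbf 1_{\mathcal G}$, take expectations, and sum over $0\le t<2N$. On $\mathcal G$ the initial penalty vanishes, and the final penalty is always nonnegative. We obtain

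$$P_0^{-4}\Pr(\mathcal G\cap\mathcal V_T)\le2LP_0^{-8}+L\,\mathbb E\big(\|v_0\|+\|v_{2N}\|\big)+2Jma+(2N+1)m\theta\le P_0^{-6}.$$

Thus $\Pr(\mathcal V_T)\le\delta'+P_0^{-2}$. By Lemmas 3.2 and 3.6, the following hold together in Algorithm 1 with probability at least $1-\delta'-\delta$: the event $\mathcal V_T$ fails, (3.7) holds, and Lemma 3.8 applies.

Since $\mathcal V_T$ fails, the second entry of every block has gap less than $r$ at $y_T$. By (3.7), it belongs to $I$. The multiplier $z^*$ is positive on $I$, so these entries attain their block maxima at $x^*$. Hence $x^*$ is feasible. A feasible strict local minimizer of the penalty function is a strict local minimizer of (4.1).

The gaps outside $I$ remain positive at $x^*$. So the active constraints are exactly those with both entries in $I$, and their multipliers are positive. Their gradients are independent because $D\Psi(p^*)$ is nonsingular. The second-order condition follows from (3.11). The oracle count is that of Theorem 3.1. ∎

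## 5 Concluding Remarks

We showed that a small random tilt and shift allow the RiAL method with the classical dual update to reach a linear rate from any initial point, at subexponential cost and without a constraint qualification. The guarantee concerns the perturbed problem and relies on the randomized warm start. The constants have not been optimized and are far too large to guide an implementation.

The exponent $\exp(O(\sqrt{\ln m}))$ has a specific source. While the primal point moves by $R$, our argument can refresh the shift only at scale $R^2$, so successive scales are powers of one another. We do not know whether the prefactor can be made quasi-polynomial in this generality. We also leave open the case of nonpolyhedral terms such as the nuclear norm.
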